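# The Price of a Cost Variable: Lower Bounds for Decomposing Weighted FOCUS and Cost REGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequence constraints have a cost variable whose bound is easy to compute with a dedicated algorithm. We study CNF decompositions on which unit propagation computes this bound exactly. For suitable parameters, such a decomposition of WeightedFocus or WeightedSpringyFocus on $n$ variables needs size $n^{3/2}/\mathrm{polylog}(n)$. The same holds for AtMostSeqCard with a variable cardinality. For cost-Regular with $Q$ states, $O(Q)$ transitions, bounded costs and $n\ge Q^3$, we determine the worst-case size up to logarithmic factors. It is $nQ^3$, against $O(nQ)$ without the cost. The lower bounds are unconditional and allow arbitrary auxiliary variables.

## 1 Introduction

Scheduling and rostering models often combine a rule on a sequence of variables with a cost. A solver can propagate the combination with a dedicated algorithm, or decompose it into simpler constraints. Decompositions into clauses are attractive because any SAT solver can use them. This paper asks how large they must be to compute the same cost bound as the algorithm.

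Our starting point is a generalization of Focus [Petit, 2012]. Let $X=[x_0,\dots,x_{n-1}]$.

**Definition 1** ([Narodytska et al., 2013]). WeightedFocus$(X,y_c,len,k,z)$ holds iff the positions $l$ with $x_l>k$ can be partitioned into at most $y_c$ intervals, each of length at most $len$, whose total length is at most $z$. WeightedSpringyFocus also lets each interval contain, in its interior, up to $h$ positions with $x_l\le k$.

Narodytska et al. give quadratic propagators for both constraints. They show that splitting WeightedFocus into Focus and a sum loses pruning, and they mention an expensive encoding through cost-Regular. The splitting also weakens the cost bound.

**Example 1.** Take the domains $[1,\{0,1\},1,\{0,1\},1]$, with $k=0$, $len=3$ and $y_c=2$. Focus prunes nothing, so the sum gives $z\ge3$. Yet one of the two free positions must be covered, so $z\ge4$.

One might hope to repair this with a few auxiliary variables and implied clauses. We prove that no repair of nearly linear size exists. Writing $\tilde\Omega$ to hide logarithmic factors, we obtain the following worst-case bounds for CNFs on which unit propagation finds the exact bound of the cost variable.

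- WeightedFocus and WeightedSpringyFocus need size $\tilde\Omega(n^{3/2})$, even when $X$ is Boolean and $y_c$ is fixed (Theorem 2).
- AtMostSeqCard with a variable cardinality needs size $\tilde\Omega(n^{3/2})$, although the bound can be computed in linear time (Theorem 3).
- Cost-Regular needs size $\tilde\Omega(nQ^3)$ for $n\ge Q^3$, for an automaton with $Q$ states, $O(Q)$ letters and transitions, and bounded costs. We give a decomposition of matching size, up to logarithmic factors, that enforces domain consistency (Theorems 4 and 5).

The closest work is that of Bessiere et al. [2009]. They relate CNF decompositions to monotone circuits and rule out a polynomial decomposition of AllDifferent. Their simulation has a polynomial overhead, and our constraints do have polynomial decompositions. For counting and sequence constraints of this kind, the lower bounds known to us are linear [Kučera et al., 2019; Krapivin et al., 2026]. The factor $Q^3$ recalls the monotone complexity of Boolean matrix multiplication [Paterson, 1975], but here the decomposition only has to bound a single number.

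## 2 Decompositions

Consider a constraint on $X$ and a cost variable $z$ that ranges over all possible costs. A CNF signals the removal of value $a$ from $x_i$ by a *removal literal* $[x_i\ne a]$, with distinct literals for distinct pairs. It signals the removal of value $c$ from $z$ by a further literal $[z\ne c]$. Under the order encoding, take "$z>c$" for this literal.

**Definition 2.** A CNF $F$ is a *bound decomposition* iff:

1. Every solution extends to a model of $F$ in which the removal literals have their natural values, and $[z\ne c]$ is false for the value $c$ taken by $z$.
2. For all nonempty domains $D$ of $X$ and every value $c$ such that no solution within $D$ has $z\le c$, unit propagation from the removal literals of $D$ derives $[z\ne c]$ or a conflict.

The *size* of $F$ is its number of literal occurrences.

Any CNF decomposition that enforces bounds or domain consistency is a bound decomposition. Splitting long clauses preserves both conditions and multiplies the size by a constant. We therefore assume that clauses have at most three literals.

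Let $cl(D)$ be the closure of the removal literals of $D$ under the unit rule, continued past conflicts. Add a symbol $\bot$ to it if it contains two complementary literals. Smaller domains have larger closures.

The *graph of $F$* has as nodes $\bot$ and the literals over the variables of $F$. It has an arc from $\bot$ to every literal, and an arc $\ell\to\neg\ell'$ for any two literals $\ell,\ell'$ of a clause. If $F$ has size $S$, the graph has $O(S)$ nodes and arcs. The next lemma adapts the argument of Karchmer and Wigderson [1990].

**Lemma 1.** *Suppose that some solution within $D$ has $z=c$, and no solution within $D'$ has $z\le c$. Then the graph has a walk inside $cl(D')\setminus cl(D)$ that starts at $\bot$ or $[z\ne c]$ and ends at a removal literal of $D'$.*

*Proof.* All of $cl(D)$ is true in a model extending the solution. So $cl(D)$ contains neither starting node, whereas $cl(D')$ contains at least one. If we start at $\bot$, take a complementary pair in $cl(D')$ and move to a member that is not in $cl(D)$. A literal derived under $D'$ but not under $D$ has a premise that was obtained earlier under $D'$ and is not in $cl(D)$. Follow such premises until a removal literal of $D'$ is reached. ∎

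## 3 Paths in a Strip

All our lower bounds come from one longest path problem. Fix $\sigma=48^2$. Let $m$ be a positive multiple of $200$, and let $T\ge m^3$ be even.

The *strip* has the vertices $(t,p)$ with $0\le t\le T$, $0\le p\le m$ and $t+p$ even. We call $t$ the *layer*. Edges go from $(t,p)$ to $(t+1,p\pm1)$. A *path* goes from $src=(0,m/2)$ to $snk=(T,m/2)$.

A *weighting* gives each edge an integer in $[-\sigma,\sigma]$. Weightings are compared edge by edge. A *potential* is an integer function $\varphi$ on the vertices such that $\varphi(src)=0$, and $|\varphi(v)-\varphi(v')|\le\sigma$ whenever the layers of $v$ and $v'$ differ by at most one. Its *value* is $\varphi(snk)$. The weighting $\nabla\varphi$ gives the edge $(v,v')$ the weight $\varphi(v')-\varphi(v)$.

**Definition 3.** A constraint *represents the strip* iff there are a number $\kappa$ and nonempty domains $D(w)$, one choice for each weighting $w$, such that the presence of each value depends on at most one edge weight, and one of the following holds.

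- **Growing case.** The domains grow with $w$. A path of weight $c$ gives a solution within $D(w)$ with $z=\kappa-c$. If $\varphi$ has value $c$, all solutions within $D(\nabla\varphi)$ have $z\ge\kappa-c$.
- **Shrinking case.** The domains shrink as $w$ grows. If $\varphi$ has value $c$, some solution within $D(\nabla\varphi)$ has $z=\kappa+c$. If $w$ has a path of weight $c$, all solutions within $D(w)$ have $z\ge\kappa+c$.

**Theorem 1.** *If a constraint represents the strip, each of its bound decompositions has size $\Omega(Tm^3/\log^{24}T)$.*

The proof compares a path with potentials whose value is one less than its weight. Lemma 1 must locate the missing unit, and we use noise to hide it. A literal that detects the difference must then be tied either to a particular total cost or to two places on the path. Either way, it helps with few comparisons.

Put $W=m/200$, $K=\lfloor T/(1000W)\rfloor$ and $J=KW$. Then $K\ge W^2$ and $KW^4=\Theta(Tm^3)$. We may assume that $K$ is large.

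**Noise.** The *stage* of $(t,p)$ is $\lfloor t/48\rfloor-3W$. Vertices in stages $0,\dots,12J-1$ are *noisy*. A *cell* consists of the noisy vertices with a given stage and a given $\lfloor p/96\rfloor$. A cell has at most $\sigma$ vertices, which we label with distinct residues modulo $\sigma$.

A *noise vector* $\xi$ gives each cell a residue modulo $\sigma$. The *noise* of a noisy vertex is its label plus the residue of its cell, reduced to $\{0,\dots,\sigma-1\}$. Other vertices have noise $0$. A noisy vertex is *unsafe* if its noise is $0$ or $\sigma-1$. Each cell has at most two unsafe vertices. At its other vertices, adding $\pm1$ to the residue adds $\pm1$ to the noise.

**Tracks.** A *track* is a pair $(\tau,i)$ with $-1\le\tau\le6K$ and $0\le i<W$. Its *span* is the interval of stages $[(2\tau-1)W,(2\tau+3)W]$. Its *position* at stage $s$ is
$$m/2+16(-1)^\tau(s-2W\tau-2i).$$
It *sees* a cell if the stage of the cell is in its span and the cell has a vertex $(t,p)$ with $p$ within $50$ of its position at that stage. A cell is seen by at most $21$ tracks: there are at most three choices of $\tau$, and seven of $i$ for each.

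A *selection* $P$ contains one track for each $\tau$. For a uniformly random selection and any set $G$ of tracks,
$$\Pr[G\subseteq P]\le W^{-|G|}.\tag{1}$$

**Lemma 2.** *For every $\xi$ and every selection $P$, there is a path $\pi(\xi,P)$ that avoids unsafe vertices and meets only cells seen by tracks of $P$.*

The proof is in Appendix A.

**Hard weightings.** For a set $H\subseteq[0,12J)$ of stages, let $\varphi_{H,\xi}(v)$ be the noise of $v$ minus the number of elements of $H$ that are at most the stage of $v$. This is a potential of value $-|H|$. Enlarging $H$ can only decrease $\nabla\varphi_{H,\xi}$.

For $0\le u<K$, *zone* $u$ consists of the $W$ stages starting at $J+10Wu$. A track is *near* $u$ if its span meets zone $u$. Each track is near at most one zone.

For $0\le j<J$, let $H_j$ consist of $[0,j)$, $[11J,11J+j)$, and the first $\lfloor j/K\rfloor$ stages of every zone. Let $s(j,u)$ be the first stage of zone $u$ outside $H_j$. Define two weightings:

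- $A_j(\xi,P)$ equals $\nabla\varphi_{H_j,\xi}$ on $\pi(\xi,P)$ and $-\sigma$ elsewhere.
- $B_{j,u}(\xi)=\nabla\varphi_{H_j\cup\{s(j,u)\},\xi}$.

The *left shift* for $(i,u)$ subtracts $1$ from the residues of all cells in stages $[i,s(i,u))$. The *right shift* adds $1$ to the residues of all cells in stages $[s(i,u),11J+i)$.

**Lemma 3.**

1. *$A_j(\xi,P)$ exceeds $B_{j,u}(\xi)$ only on the edge by which $\pi(\xi,P)$ enters stage $s(j,u)$.*
2. *If $j\ge i+K$, then $A_j(\xi,P)\le B_{i,u}(\xi)$.*
3. *Let $j>i$. If $\xi'$ agrees, on the cells seen by $P$, with the left or the right shift of $\xi$ for $(i,u)$, then $A_j(\xi,P)\le B_{i,u}(\xi')$.*

*Proof.* Part 1 is immediate. Part 2 holds because $H_j\supseteq H_i\cup\{s(i,u)\}$.

For part 3, let $r=i$ for the left shift and $r=11J+i$ for the right shift. The path avoids unsafe vertices, so $\varphi_{H_i\cup\{s(i,u)\},\xi'}$ and $\varphi_{H_i\cup\{r\},\xi}$ coincide on it. Moreover, $H_j\supseteq H_i\cup\{r\}$. ∎

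**Cores.** Fix a set $\mathcal B$ of noise vectors and one shift. A set of tracks *blocks* $\xi$ if no member of $\mathcal B$ agrees with the shift of $\xi$ on all the cells that these tracks see.

**Lemma 4.** *There is $q=\Theta(1/\log^2K)$, with $q\le1/21$, such that the following holds for every $\mathcal B$, every shift, and all but a fraction $2K^{-7}$ of all noise vectors $\xi$. If $\xi\in\mathcal B$, there is a family $\mathcal G$ of nonempty sets of tracks, called cores, such that:*

1. *every set that blocks $\xi$ contains a core;*
2. *every track in a core sees a shifted cell;*
3. $\sum_{G\in\mathcal G}q^{|G|}\le1/2$.

The proof, in Appendix B, combines an entropy estimate with the theorem of Park and Pham [2024]. Describing a gate by a few small sets goes back to Razborov [1985]; see also Cavalar et al. [2022]. The argument below is in the spirit of bottleneck counting [Haken, 1995].

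*Proof of Theorem 1.* Let $F$ have size $S$. We may assume $S\le KW^4\le K^3$.

In the growing case, say that a node $g$ *accepts* $w$ if $g\notin cl(D(w))$. In the shrinking case, say that it accepts $w$ if $g\in cl(D(w))$. Otherwise it *rejects* $w$. In both cases, a node that accepts $w$ accepts every $w'\ge w$.

*Step 1: fixing the noise.* For every node $g$, every pair $(i,u)$ and both of its shifts, apply Lemma 4 to
$$\mathcal B=\{\xi' : g\text{ rejects }B_{i,u}(\xi')\}.$$
There are $O(SJK)=O(K^6)$ applications, so some $\xi$ is exceptional for none of them. Fix this $\xi$, and abbreviate the weightings to $A_j$ and $B_{i,u}$.

Suppose that $g$ rejects $B_{i,u}$ and accepts $A_j$, with $j>i$. By Lemma 3(3), $P$ blocks $\xi$ for both shifts. Hence:

> $(*)$ $P$ contains a core from each of the two families of $(g,i,u)$. The tracks of one see stages smaller than $s(i,u)$. The tracks of the other see stages at least $s(i,u)$.

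*Step 2: the cores of a node.* For each $g$, list in lexicographic order the pairs $(i,u)$ such that $g$ rejects $B_{i,u}$. When they exist, let $(j_1,u_1)$ be the first pair, and $(j_2,u_2)$ the first pair with $u_2\ne u_1$. Let $\mathcal G_g$ be the union of their families, of which there are at most four. If $g$ is a removal literal that depends on an edge with a noisy head, also add as a singleton each track that sees the cell of that head.

These objects do not depend on $j$ or $P$. Since $\sum_{G\in\mathcal G_g}q^{|G|}\le2+21q\le3$,
$$\mathcal G_g\text{ has at most }3q^{-d}\text{ members of size at most }d.\tag{2}$$
Given $P$, a *hit* of $g$ is a track belonging to some $G\in\mathcal G_g$ with $G\subseteq P$.

*Step 3: walks.* Choose $j\in[0,J)$ and $P$ uniformly and independently. The weighting $A_j$ has a path of weight $-|H_j|$, and $B_{j,u}$ comes from a potential of value $-|H_j|-1$. For each zone $u$, Definition 3 and Lemma 1 therefore give a walk whose nodes accept $A_j$ and reject $B_{j,u}$. Its two possible starting nodes depend only on $j$.

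By Lemma 3(1), its last node is a removal literal that depends on the edge of $\pi(\xi,P)$ entering stage $s(j,u)$. This node has a hit near $u$.

The $K$ last nodes are distinct, so $S=\Omega(K)$. If $W<2q^{-3}$, this gives $S=\Omega(KW^4q^{12})$, as required. Assume from now on that $W\ge2q^{-3}$. By (1) and (2), every node $g'$ satisfies
$$\mathbb E_P[\text{number of hits of }g']\le\sum_{d\ge1}3d\,(qW)^{-d}=O\!\left(\frac1{qW}\right).\tag{3}$$

*Step 4: counting the zones.* On the walk for $u$, let $g'$ be the first node with a hit near $u$. If $g'$ has a predecessor on the walk, call it $g$, and take $j_1,j_2,u_1,u_2$ from $g$. There are three cases.

**(a) $g'$ is the starting node.** Each hit is near at most one zone. By (3), the expected number of such zones is $O(1)$.

**(b) $g$ exists and $j\in\{j_1,j_2\}$.** For a fixed arc $g\to g'$, this condition on $j$ has probability at most $2/J$. By (3) and $J\ge W^3$, the expected number of such zones for this arc is
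$$O\!\left(\frac1{JqW}\right)=O(q^{-1}W^{-4}).$$

**(c) $g$ exists and $j\notin\{j_1,j_2\}$.** Since $g$ rejects $B_{j,u}$, we have $j>j_1$. Since $g$ accepts $A_j$, Lemma 3(2) gives $j<j_1+K$. For a fixed $g$, these conditions on $j$ have probability at most $K/J=1/W$.

We claim that $g$ has two distinct hits.

- If $u=u_1$, apply $(*)$ to $(j_1,u)$ and take one hit from each core. If they were the same track, its span would contain $s(j_1,u)$. But $g$ has no hit near $u$.
- If $u\ne u_1$, then $(j_2,u_2)$ exists and $j>j_2$. Apply $(*)$ to both pairs. Take a hit from the left family of the earlier zone and one from the right family of the later zone. They differ, because no span meets two zones.

The hit of $g'$ near $u$ is a third track. Thus $P$ contains sets $G_1,G_2\in\mathcal G_g$ and $G'\in\mathcal G_{g'}$ whose union has some size $d\ge3$, and $G'$ has a track near $u$. For a fixed arc, (2) allows at most $27q^{-3d}$ triples with a union of size $d$. Each lies in $P$ with probability at most $W^{-d}$ and accounts for at most $d$ zones. The expected number of zones of type (c) for this arc is therefore at most
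$$\frac1W\sum_{d\ge3}27d\,(q^3W)^{-d}=O(q^{-9}W^{-4}).$$

Every zone falls into one of the cases, and there are $O(S)$ arcs. Hence $K\le O(1)+O(Sq^{-9}W^{-4})$, which gives $S=\Omega(KW^4q^9)$. ∎

## 4 Weighted FOCUS

We now lay the strip along a line. The length limit will simulate its edges, and uncovered positions will carry the weights.

**Numbering the strip.** Put $b(t,p)=2mt+(t+p)/2$. An edge $(v,v')$ has $b(v')=b(v)+2m+\delta$, where its *type* $\delta$ is $1$ if $p$ increases and $0$ otherwise. Let $b_t=2mt+\lceil t/2\rceil$. For $v$ in layer $t$, we have $b(v)\in[b_t,b_t+m/2]$. So the integers $b(v)$ and $b(v)+m$ are all distinct, and those of layer $t$ lie in $[b_t,b_{t+1})$.

Given a potential $\varphi$, put $f(b(v))=f(b(v)+m)=\varphi(v)$. At any other integer, copy the nearest earlier assigned value, or the first one if there is none. Since $b_{t+1}-b_t\ge2m$,
$$|f(i)-f(i')|\le\sigma\quad\text{whenever }|i-i'|\le2m.\tag{4}$$

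**Theorem 2.** *For infinitely many $n$, there are $len=\Theta(n^{1/4})$ and a fixed value of $y_c$ for which every bound decomposition of WeightedFocus$(X,y_c,len,0,z)$ on $n$ Boolean variables has size $\tilde\Omega(n^{3/2})$. The same holds for WeightedSpringyFocus, for every $h$.*

*Proof.* Put $\Delta=3\sigma+1$, $\mu=2m+1$, $len=\mu\Delta$ and $y_c=2T+1$. *Site* $a$ consists of the positions $[a\Delta,(a+1)\Delta)$. Given $w$, assign capacities as follows.

- The site $2b(v)$ of a vertex $v$ has capacity $2\sigma$.
- The site $2(b(v)+m)+\delta$ of an edge $e$ of type $\delta$ leaving $v$ has capacity $(2-\delta)\sigma+w(e)$.
- Every other site has capacity $0$.

In a site of capacity $r$, the first $r$ variables are free and the others are fixed to $1$. Capacities lie in $[0,3\sigma]$, so the last variable of every site is fixed to $1$. The sequence $X$ starts at the last position of site $2b(src)-\mu$ and ends just before site $2b(snk)$. Thus $n=\Theta(mT)$. We verify the growing case of Definition 3 with $\kappa=n-7\sigma T/2$.

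*Paths.* Take a path of weight $c$. It has $2T$ vertex and edge sites, not counting that of $snk$. Set their free variables to $0$ and all other variables to $1$. Consecutive sites of the path are at most $\mu$ apart, so cutting at these sites gives $2T+1$ intervals of length at most $len$. Exactly $T/2$ edges have type $1$, so the number of zeros is $7\sigma T/2+c$. This is a solution of both constraints with $z=\kappa-c$.

*Potentials.* Let $w=\nabla\varphi$, where $\varphi$ has value $c$. Define
$$\Phi(a)=\sigma\lfloor a/2\rfloor-f(\lfloor a/2\rfloor),\qquad\lambda=\sigma(m+2).$$
By (4), $\Phi$ is nondecreasing. For $a=2i+\delta$ with $\delta\in\{0,1\}$,
$$\lambda+\Phi(a)-\Phi(a+\mu)=(2-\delta)\sigma+f(i+m+\delta)-f(i).$$
This is the capacity of $a$ for vertex and edge sites. For all other sites it is nonnegative, by (4).

Take a solution of either constraint. Its intervals cover both ends of $X$ and are separated by $r\le2T$ gaps, which may be empty. Each gap lies in the same site as the start of the next interval. Call these sites $a_1,\dots,a_r$. The length limit gives
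$$a_1\le2b(src),\qquad a_{l+1}\le a_l+\mu,\qquad 2b(snk)\le a_r+\mu.$$
The number of uncovered positions is therefore at most
$$\sum_{l=1}^r\bigl(\lambda+\Phi(a_l)-\Phi(a_l+\mu)\bigr)\le2T\lambda+\Phi(2b(src))-\Phi(2b(snk))=7\sigma T/2+c.$$
Hence $z\ge\kappa-c$.

Finally, apply Theorem 1 with $T=m^3$. Then $n=\Theta(m^4)$ and $Tm^3=\Theta(n^{3/2})$. ∎

## 5 AtMostSeqCard

For Boolean $X$, AtMostSeqCard$(X,U,L,d)$ holds iff any $L$ consecutive variables contain at most $U$ ones and the total number of ones is $d$. The largest feasible total can be computed in linear time [Siala et al., 2014]. We let $d$ be a variable and put $z=n-d$, so that a bound decomposition computes the upper bound of $d$.

**Theorem 3.** *For infinitely many $n$, there is an even $L=\Theta(n^{1/4})$ for which every bound decomposition of AtMostSeqCard$(X,L/2,L,d)$, with $d$ variable, has size $\tilde\Omega(n^{3/2})$.*

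*Proof.* We keep $b$ and $f$ from Section 4, and now put $\Delta=8\sigma$, $\mu=8m-1$ and $L=2\Delta\mu$. Between consecutive integer *points* $i$ and $i+1$, place a *unit* of $2\Delta$ variables. Vertex $v$ is at point $8b(v)+3$. The sequence $X$ consists of the units between $src$ and $snk$.

An edge leaving $v$ is simulated by a *route* of walks and jumps. A walk traverses units, and a jump advances $\mu$ points. With $b=b(v)$, the routes are as follows.

- **Type 0.** Jump to $8(b+m)+2$, walk to $8(b+m)+4$, and jump to the head.
- **Type 1.** Walk to $8b+6$, jump to $8(b+m)+5$, walk to $8(b+m)+9$, jump to $8(b+2m+1)$, and walk to the head.

Call the walk between the two jumps the *middle walk*. A middle walk shares no point with any other walk. Its points $i$ satisfy $\lfloor i/8\rfloor\in[b_t+m,b_t+3m/2+1]$, where $t$ is the layer of $v$. So no two points of middle walks differ by $\mu$.

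*Potentials.* Given $\varphi$, let $\psi(b)=-\lfloor\sigma b/(m-1)\rfloor-f(b)$. By (4), $\psi(b')\le\psi(b)$ whenever $m-1\le b'-b\le2m$.

Put $\chi(i)=\psi(\lfloor i/8\rfloor)$, except on middle walks. On the middle walk of $(v,v')$, give the first point the value $\psi(b(v))$, the last point $\psi(b(v'))$, and the other points $\psi(b(v)+m)$.

By inspection of the two routes, the argument of $\psi$ used at $i+\mu$ either equals the one used at $i$, or exceeds it by a number in $[m-1,2m]$. Hence $\chi(i+\mu)\le\chi(i)$. The arguments used at consecutive points differ by at most $2m+3$, so $|\chi(i+1)-\chi(i)|\le\Delta$.

Put $N_i=\Delta i+\chi(i)$, and fill the unit after point $i$ with $N_{i+1}-N_i$ ones followed by zeros. Up to a common constant, the prefix sum $x$ positions after point $i$ is $\min(N_i+x,N_{i+1})$, for $0\le x\le2\Delta$. Since $N_{i+\mu}\le N_i+L/2$ for all $i$, every window constraint holds. If $\varphi$ has value $c$, the total number of ones is $d_0-c$, where $d_0$ does not depend on $\varphi$.

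*Domains and paths.* In this assignment, the number of ones in a walked unit does not depend on $\varphi$, with one exception. In the last unit of the middle walk of $e$, it is a constant minus $\nabla\varphi(e)$. For any $w$, define the capacity of a walked unit by the same expression, with $w(e)$ in place of $\nabla\varphi(e)$. It lies in $[0,2\Delta]$. In a unit of capacity $r$, fix all but the first $r$ variables to $0$. Leave all other variables free.

These domains shrink as $w$ grows, and the assignment above lies within $D(\nabla\varphi)$. The routes along a path of weight $c$ partition $X$ into walked units and windows of length $L$. Summing their capacities, with $L/2$ for each window, gives $d\le d_0-c$ by the same telescoping sum. This is the shrinking case of Definition 3 with $\kappa=n-d_0$. Since $n=\Theta(mT)$, Theorem 1 with $T=m^3$ completes the proof. ∎

## 6 Cost REGULAR

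Consider an automaton whose transitions have integer costs in $[0,C]$, for a constant $C$. We use the inequality form of cost-Regular [Demassey et al., 2006]: some accepting run on $X$ has cost at most $z$.

With $Q$ states and $O(Q)$ transitions, a shortest path computation finds the bound on $z$ in time $O(nQ)$. Regular alone has a domain consistent decomposition of size $O(nQ)$ [Bacchus, 2007]. The cost raises this size by a factor of about $Q^2$.

**Theorem 4.** *For every $Q>200$, there is a deterministic automaton with at most $Q$ states, $O(Q)$ letters and transitions, and costs in $[0,2\sigma]$, such that for every even $n\ge Q^3$, every bound decomposition of cost-Regular has size $\Omega(nQ^3/\log^{24}n)$.*

*Proof.* Let $m$ be the largest multiple of $200$ below $Q$, and let $T=n$. The states are $0,\dots,m$, and $m/2$ is the initial and only final state. For states with $|p-p'|=1$ and each integer $r\in[-\sigma,\sigma]$, the letter $(p,p',r)$ leads from $p$ to $p'$ at cost $\sigma-r$.

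For each edge $e$ from $(t,p)$ to $(t+1,p')$, remove from $x_t$ the letters $(p,p',r)$ with $r>w(e)$. The least cost is then $\sigma T$ minus the largest weight of a path. This is the growing case of Definition 3, and Theorem 1 applies. ∎

The matching decomposition uses a tree of unary counters, as in the cardinality encoding of Bailleux and Boufkhad [2003].

**Theorem 5.** *For every automaton, deterministic or not, with $Q$ states, $M$ transitions and costs bounded by a constant, cost-Regular has a CNF decomposition of size $O(nQ^3\log^2n+nM)$ on which unit propagation enforces domain consistency.*

*Proof.* Use the order encoding for $z\in[0,Cn]$, and split the positions by a balanced binary tree. For an interval $I$ of the tree, let $a_I(p,p')$ be the least cost of a run from $p$ to $p'$ over $I$, within the current domains. Let $o_I(p,p')$ be the least cost of reaching $p$ just before $I$ and accepting from $p'$ just after $I$.

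Write $\langle x\rangle_I$ for $\max(0,x)$ if $x\le C|I|$, and for $\infty$ otherwise. Put $e_I=\langle o_I+C|I|-\max(z)\rangle_I$. At the root, $e_I$ is $Cn-\max(z)$ for an initial and a final state, and $\infty$ otherwise. If $I$ has children $I_1$ and $I_2$, then
$$a_I(p,p')=\min_r\bigl(a_{I_1}(p,r)+a_{I_2}(r,p')\bigr),$$
$$e_{I_1}(p,r)=\Bigl\langle\min_{p'}\bigl(e_I(p,p')+a_{I_2}(r,p')\bigr)-C|I_2|\Bigr\rangle_{I_1},$$
and symmetrically for $e_{I_2}$. Truncating $e_I$ does not affect the result, because a finite $a_{I_2}$ lies in $[0,C|I_2|]$.

At a leaf, an available transition from $p$ to $p'$ of cost $c$ has a support iff $e_I(p,p')+c\le C$. A value is removed when none of its transitions passes this test. The lower bound of $z$ is read from $a_I$ at the root.

All these numbers increase as domains shrink. Represent each by the bits "at least $i$", for $1\le i\le C|I|+1$, where the last bit means $\infty$. A minimum is a bitwise AND. A sum is a merging network with $O(|I|\log|I|)$ AND and OR gates [Batcher, 1968], followed by OR gates that pass on infinity. Subtracting a constant and truncating only select wires.

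The resulting monotone circuit has size $O(nQ^3\log^2n+nM)$. Write each gate as implications from its inputs to its output, let the outputs imply the corresponding prunings, and add the domain clauses. Unit propagation evaluates the circuit, and every solution extends to a model by evaluating it. ∎

## 7 Conclusion

We have shown that the loss of propagation in small CNF decompositions of WeightedFocus is unavoidable. In the worst case, recovering just the cost bound takes size $\tilde\Omega(n^{3/2})$. The same obstacle applies to WeightedSpringyFocus and to AtMostSeqCard with a variable cardinality. For cost-Regular with sparse automata, bounded costs and $n\ge Q^3$, it determines the optimal worst-case size up to logarithmic factors.

The results are asymptotic, and their constants are large. We have not shown that the exponent $3/2$ is optimal in Theorems 2 and 3. Our proof does not cover encodings that only detect failure for a fixed cost, or decompositions that propagate bounds on integer variables without expanding them into clauses.

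## Appendix

### A Proof of Lemma 2

Let $(\tau,i_\tau)$ be the tracks of $P$. Tracks $\tau$ and $\tau+1$ have the same position at stage $s_\tau=(2\tau+1)W+i_\tau+i_{\tau+1}$. These stages increase with $\tau$, and $s_\tau$ lies in both spans.

Follow the tracks, switching at the stages $s_\tau$. This gives even positions $p_0,\dots,p_{12J}$ with $|p_{s+1}-p_s|=16$ and $|p_s-m/2|\le48W$. The $17$ *ports* of stage $s$ are the vertices at positions $p_s,p_s+2,\dots,p_s+32$ in its first layer.

Call a port *reachable* if it can be reached from $src$ while avoiding unsafe vertices and meeting only cells seen by $P$. We show by induction that each stage has at most eight unreachable ports.

The ports of stage $0$ can all be approached through the first $144W$ layers, which have no noise. They lie in at most two cells, so at most four are unsafe.

Suppose that the claim holds at stage $s$ and that nine ports of stage $s+1$ are unreachable. Match them, in order, with nine reachable ports of stage $s$. Join each pair by a straight segment, and in every layer round its position down to the correct parity. The segments have slopes in $[-1,1]$ and stay at least $2$ apart, so we obtain nine vertex-disjoint subpaths of the strip.

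These subpaths stay within $50$ of both $p_s$ and $p_{s+1}$, so the current track sees every cell they meet. Together they meet at most four cells, and hence at most eight unsafe vertices. One of them avoids all these vertices, a contradiction.

Finally, at least $144W$ layers without noise follow the ports of stage $12J$. A reachable port of that stage can therefore be joined to $snk$. ∎

### B Proof of Lemma 4

We use the following form of the theorem of Park and Pham [2024]. There is an absolute constant $C_0\ge1$ with this property. Let $\mathcal F$ be an upward closed family of subsets of a set with at most $N$ elements, where $N\ge2$. Suppose that a random subset, containing each element independently with probability $\theta$, lies in $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
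$$\sum_{G\in\mathcal G}\left(\frac{\theta}{C_0\log N}\right)^{|G|}\le\frac12.$$
We obtain its hypothesis from a Shearer-type entropy estimate. Related estimates are used by Meir and Wigderson [2019] and Göös et al. [2023].

Put $\varepsilon=K^{-7}$ and $\theta=1/(200\ln(1/\varepsilon))$. Let $R$ be the set of shifted cells. Fix the residues outside $R$, and let $\mathcal B'\subseteq\mathbb Z_\sigma^R$ be the corresponding section of $\mathcal B$. Sections of density below $\varepsilon$ contain in total at most a fraction $\varepsilon$ of all noise vectors. We may therefore assume that $\mathcal B'$ has density at least $\varepsilon$.

Consider only tracks that see a cell of $R$. For $\eta\in\mathbb Z_\sigma^R$, let $\mathcal F_\eta$ consist of the sets of tracks such that no member of $\mathcal B'$ agrees with $\eta$ on the cells of $R$ that they see. This family is upward closed. Call $\eta$ *bad* if a $\theta$-random set of tracks lies in $\mathcal F_\eta$ with probability at least $1/2$. We show that bad vectors have density less than $\varepsilon$.

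Let $V\subseteq R$ be the set of cells seen by the random set of tracks. Each cell belongs to $V$ with probability at most $21\theta$. Let $Y$ be uniform on any subset of $\mathbb Z_\sigma^R$ of density at least $\varepsilon$, and write $\mathrm{Ent}$ for entropy. For every fixed $V$, the chain rule gives
$$|V|\ln\sigma-\mathrm{Ent}(Y_V)\le\sum_{i\in V}\bigl(\ln\sigma-\mathrm{Ent}(Y_i\mid Y_{<i})\bigr).$$
The terms on the right are nonnegative, and their sum over all of $R$ is at most $\ln(1/\varepsilon)$. So the left side has expectation at most $21\theta\ln(1/\varepsilon)=21/200$. By the inequalities of Pinsker and Jensen, the expected total variation distance between $Y_V$ and the uniform distribution is at most $\sqrt{21/400}<1/4$.

Suppose that the bad vectors had density at least $\varepsilon$. Apply this estimate to them and to $\mathcal B'$. Their projections to $V$ are then at expected distance less than $1/2$. But the projection of a random bad vector lies outside the projection of $\mathcal B'$ with probability at least $1/2$. This is a contradiction.

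The shift permutes $\mathbb Z_\sigma^R$. Hence, for all but a further fraction $\varepsilon$ of the vectors $\xi$, the restriction $\eta$ of the shifted vector to $R$ is not bad. If a set of tracks blocks $\xi$, those of its tracks that see a cell of $R$ form a member of $\mathcal F_\eta$. There are at most $K^2$ tracks, so the theorem of Park and Pham gives the required family with $q=\theta/(C_0\log K^2)$. Its members are nonempty because their weights sum to at most $1/2$. ∎
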